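\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Asymptotically Optimal Strategyproof Base Station Deployment for Wireless Powered Spatial Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile base station that charges crowdsourcing workers must be placed according to locations that the workers may misreport. Existing Bayesian designs tune or learn a generalized median, with no guarantee against other strategyproof mechanisms. In this paper, we determine the least expected cost over all strategyproof mechanisms, up to $o(1/N)$ for $N$ workers. The whole value of the reports is of order $1/N$. We assume comparable transmission rates and independent locations with a common known density, bounded above and away from zero on a bounded convex area. For a station that may climb within a bounded range, we find the optimum among deterministic mechanisms for every path-loss exponent $\alpha\ge2$. For $\alpha=2$, voting along at most three directions attains it, and the same value is optimal among randomized mechanisms at a fixed height. For workers uniform on a square or a disk and every $\alpha\ge2$, an explicit generalized median is asymptotically optimal among deterministic fixed-height mechanisms. On the square with $\alpha=2$, strategyproof mechanisms can recover exactly three quarters of the value of the reports in the limit. The lower bounds assume no anonymity, unanimity or continuity. They follow from a strengthened Cram\'er--Rao inequality for strategyproof mechanisms, which we obtain through a connection with Hilbert's fourth problem.
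\end{abstract}

\section{Introduction}

In wireless powered spatial crowdsourcing, a platform sends a mobile base station (BS), such as a drone, to collect data from workers and to charge their devices. The power needed in either direction grows as the $\alpha$th power of the distance. Each worker therefore wants the BS nearby and may lie about its location to attract it. A deployment mechanism is strategyproof if such a lie never pays.

Jiao, Wang, Niyato, Lin and Kim~\cite{Jiao} introduced this model and asked how a platform should use its knowledge of where workers tend to be. They added one optimized constant point to the median and evaluated the result for three uniformly distributed workers with $\alpha=2$. For larger systems they trained a neural network that represents generalized medians. Three questions remain. How low can the expected cost of a strategyproof mechanism be? Which mechanism reaches that cost? Is anything lost by searching only among generalized medians?

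The difficulty lies in the lower bound. The classical characterizations in the plane assume determinism, anonymity, and continuity or unanimity, and a cost-minimizing platform has no reason to impose these. The usual alternative is to keep only each worker's incentive constraint averaged over the other workers. This relaxation gives the wrong answer here, as Section~\ref{sec:square} shows.

We answer the questions for a large number $N$ of workers with comparable rates. Their locations are independent and identically distributed (i.i.d.), with a density bounded above and away from zero on a bounded convex area. A BS that ignores the reports already has a normalized cost within $O(1/N)$ of the full-information optimum. The coefficient of this term, which we call the \emph{gain}, therefore measures everything that a mechanism obtains by consulting the workers. Under these assumptions, our contributions are the following.
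\begin{itemize}
\item For every such density and every $\alpha\ge2$, we determine the largest limiting gain of a deterministic strategyproof mechanism when the BS may climb within a bounded range (Theorem~\ref{thm:main}). It is approached by \emph{directional voting} (DV) mechanisms.
\item For $\alpha=2$, at most three voting directions are needed. The same gain is optimal among all randomized mechanisms that are strategyproof in expectation, with or without climbing (Theorem~\ref{thm:free}).
\item For a BS at a fixed height, as in~\cite{Jiao}, we give a generalized median that is asymptotically optimal among all deterministic strategyproof mechanisms in two cases (Theorem~\ref{thm:fixed}). The first is the uniform density on a square or a disk, for every $\alpha\ge2$. The second is $\alpha=2$ with a log-concave density invariant under a quarter turn. On the disk with $\alpha>2$, climbing strictly increases the optimal gain, although it lengthens every link (Proposition~\ref{prop:climb}).
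\item All the lower bounds follow from one inequality (Theorem~\ref{thm:CR}). It gives the least mean squared displacement that a strategyproof BS needs in order to respond to the reports in a prescribed way.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:DV} analyzes the DV mechanism, and Section~\ref{sec:limit} proves the matching bound. Section~\ref{sec:cases} treats randomization and fixed height. Section~\ref{sec:conclusion} concludes.

\section{Related Work and Motivations}\label{sec:related}

Moulin~\cite{Moulin} characterized strategyproof rules on a line as generalized medians, and Barber\`a, Gul and Stacchetti~\cite{BGS} described them by binary votes. In the Euclidean plane, deterministic anonymous strategyproof rules that are continuous or unanimous are coordinate-wise generalized medians~\cite{KR,PSS}. Jia~\cite{Jia} recently proved a rigidity theorem in all dimensions under further axioms, and a large-population optimality theorem for the worst-case ratio of the median. Worst-case ratios for sums of powers of distances are studied in~\cite{GH,CLW,Hastings}. Lifting the facility out of the agents' line or plane is due to Gomes et al.~\cite{Gomes} and Nguyen et al.~\cite{NPS}, who use it for the worst-case maximum cost.

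The closest results concern expected cost. Gershkov, Moldovanu and Shi~\cite{GMS17} found optimal deterministic voting rules in one dimension. The median with equally spaced constant points appears in Caragiannis, Procaccia and Shah~\cite{CPS}. Jennings et al.~\cite{JLPV} proved it optimal on an interval for squared distances and a uniform prior. For multidimensional Euclidean preferences, Gershkov, Moldovanu and Shi~\cite{GMS19} showed that rotating the axes of the median can improve welfare, and they gave efficiency guarantees. We know of no earlier matching bound on expected cost against all strategyproof mechanisms in the plane.

Our proof borrows several ideas. Differential restrictions on smooth strategyproof lotteries were studied by Barber\`a, Bogomolnaia and van der Stel~\cite{BBS}. Representing a distance by a measure on lines is the solution of Hilbert's fourth problem in the plane~\cite{Pog,Amb}, and Proposition~\ref{prop:crofton} adapts Pogorelov's argument. The change of covariance in Proposition~\ref{prop:info} is a form of \'Asgeirsson's mean value theorem~\cite{Asg}. The final inequality resembles the Gill--Massar bound in quantum estimation~\cite{GM}, which we do not use.

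\section{System Model: Mobile BS Deployment under Bayesian Settings}\label{sec:model}

\subsection{Power cost model}

The task area $A\subset\R^2$ is bounded, open and convex. Worker $i$ has a private location $x_i\in A$ and a public transmission rate $r_i>0$, fixed before deployment. Write $\mathbf x=(x_1,\dots,x_N)$. The BS has ground position $y\in\bar A$ and height $\sqrt{h^2+V}$, where $0\le V\le\bar V$ and $h,\bar V>0$ are constants. With $m=|y|^2+V$, its distance $d_i$ from worker $i$ satisfies
\begin{equation}\label{eq:dist}
d_i^2=|x_i-y|^2+h^2+V=|x_i|^2+h^2-2x_i\cdot y+m .
\end{equation}
As in~\cite{Jiao}, worker $i$'s cost is a positive multiple of $d_i^\alpha$, where $\alpha\ge2$. Up to a constant factor, the platform's cost is
\[
l(y,V)=\sum_i w_id_i^\alpha,\qquad w_i=\frac{r_i}{\sum_jr_j}.
\]

\begin{defn}
(Strategyproofness) A mechanism is a Borel map $\mathsf M:A^N\to\bar A\times[0,\bar V]$. It is strategyproof if no worker $i$ can decrease $d_i$ by reporting another point of $A$, whatever the others report. It has \emph{fixed height} if $V\equiv0$.
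\end{defn}

Mechanisms are deterministic unless stated otherwise. We make two assumptions throughout.
\begin{enumerate}
\item The $x_i$ are i.i.d.\ with a law $P$ whose density $p$ is bounded above and away from zero on $A$.
\item The ratio $\max_ir_i/\min_ir_i$ stays bounded as $N\to\infty$, and $A,P,h,\bar V,\alpha$ are fixed.
\end{enumerate}
Put $\eps^2=\sum_iw_i^2$ and $u_i=w_i/\eps$. Then $\sum_iu_i^2=1$, and both $\eps$ and $u_i$ are of order $N^{-1/2}$. Equal rates give $\eps^2=1/N$. For bounded $\phi$ of mean zero, $\sum_iu_i\phi(x_i)$ is bounded in $L^4$ and obeys the central limit theorem.

\subsection{The gain of a mechanism}

Let $\bar l=\E l$. The strictly convex function $\bar l(\cdot,0)$ has a unique minimizer. By its first-order condition, this point is a weighted average of points of $A$, so it lies in $A$. We take it as the origin.

\begin{defn}
(Gain) The gain of $\mathsf M$ is $G_N(\mathsf M)=\eps^{-2}\big(\bar l(0,0)-\E\, l(\mathsf M(\mathbf x))\big)$.
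\end{defn}

Define
\[
\beta(x)=\tfrac\alpha2(|x|^2+h^2)^{\alpha/2-1},\qquad \psi(x)=\beta(x)x,\qquad
B=\tfrac{\alpha(\alpha-2)}2\,\E\big[(|x|^2+h^2)^{\alpha/2-2}xx^\T\big].
\]
Put $\bar\beta=\E\beta$, $J=\bar\beta I+B$ and $\hat\psi=\sum_iw_i\psi(x_i)$. The choice of origin gives $\E\psi=0$.

\begin{prop}\label{prop:expand}
Uniformly for $(y,V)$ in a bounded subset of $\R^2\times[0,\infty)$,
\begin{align}
l(y,V)-l(0,0)&\ge\beta(0)m-2y\cdot\hat\psi,\label{eq:e1}\\
l(y,V)-l(0,0)&=\bar l(y,V)-\bar l(0,0)-2y\cdot\hat\psi+O(m\mathcal E),\label{eq:e2}\\
\bar\beta m\le\bar l(y,V)-\bar l(0,0)&=\bar\beta m+y^\T By+O(m^{3/2}),\label{eq:e3}
\end{align}
where $\mathcal E=\mathcal E(\mathbf x)$ satisfies $\|\mathcal E\|_4=O(\eps)$. The gain of the full-information optimum OPT tends to $\E[\psi^\T J^{-1}\psi]$.
\end{prop}
\begin{IEEEproof}
Apply the tangent inequality and Taylor's formula to the convex function $t\mapsto t^{\alpha/2}$ at $|x_i|^2+h^2$, with increment $m-2x_i\cdot y$. This gives \eqref{eq:e1} and \eqref{eq:e3}.

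Let $\mathcal E$ be the supremum of the absolute first and second derivatives of $l-\bar l$ on a box in $\R^2\times[0,\infty)$ containing the given set and the origin. Since $\nabla_y(l-\bar l)(0,0)=-2\hat\psi$, we get \eqref{eq:e2}. Each derivative of order at most three is a weighted sum of bounded, centered, independent terms. Its $L^4$ norm is thus $O(\eps)$, uniformly on the box. The Sobolev embedding $W^{1,4}\subset C^0$ in dimension three gives $\|\mathcal E\|_4=O(\eps)$.

OPT has $V=0$ and, by \eqref{eq:e1}, $|y|\le2|\hat\psi|/\beta(0)$. Hence its cost is $l(0,0)-\hat\psi^\T J^{-1}\hat\psi+O(|\hat\psi|^3+|\hat\psi|^2\mathcal E)$. Taking expectations proves the last claim.
\end{IEEEproof}

\section{Directional Voting Deployment Mechanism}\label{sec:DV}

Let $e_\theta=(\cos\theta,\sin\theta)$ and $n_\theta=e_{\theta+\pi/2}$. Define
\[
s_\theta(x)=\one\{n_\theta\cdot x>0\}-P(n_\theta\cdot x>0),\qquad
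\sigma_\theta=(\E s_\theta^2)^{1/2},\qquad b_\theta=\E[(n_\theta\cdot\psi)s_\theta].
\]
Both $\sigma_\theta$ and $b_\theta=\frac12\E|n_\theta\cdot\psi|$ are positive, continuous and $\pi$-periodic. We abbreviate a subscript $\theta_j$ to $j$.

\begin{defn}
(Design) A design $\mathcal D$ is a finite list of triples $(\theta_j,\omega_j,c_j)$ with $\omega_j,c_j>0$ and $\sum_j\omega_jn_jn_j^\T\preceq I$. With $a=\sum_j\omega_jc_jn_js_j$, its value is
\begin{equation}\label{eq:value}
G(\mathcal D)=\E[2a\cdot\psi-a^\T Ba]-\bar\beta\sum_j\omega_jc_j^2\sigma_j^2 .
\end{equation}
We write $G^*=\sup_{\mathcal D}G(\mathcal D)$. The empty design has value zero.
\end{defn}

Algorithm~\ref{alg:DV} holds a weighted binary vote at every threshold along each direction of a design. The votes need not agree with a single ground position. The height of the BS absorbs their disagreement.

\begin{algorithm}[ht]
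\caption{DV mechanism}\label{alg:DV}
\begin{algorithmic}[1]
\Require Reports $\mathbf x$, a design $\mathcal D$ and a constant $\delta>0$.
\Ensure Ground position $y$ and height $\sqrt{h^2+V}$.
\For{each direction $j$}
\State $I_j(t)\gets\one\big\{\sum_iw_i\one\{n_j\cdot x_i>t\}>P(n_j\cdot x>t)+t/c_j\big\}$ for $|t|\le\delta$
\State $t_j\gets\int_{-\delta}^{\delta}(I_j(t)-\one\{t<0\})\,dt$, \quad $m_j\gets\int_{-\delta}^{\delta}2t\,(I_j(t)-\one\{t<0\})\,dt$
\EndFor
\State $y\gets\sum_j\omega_jt_jn_j$, \quad $m\gets\sum_j\omega_jm_j$, \quad $V\gets m-|y|^2$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:DV}
For every design, the DV mechanism has feasible outputs if $\delta$ is small enough. For every fixed $\delta$ with feasible outputs, it is strategyproof for all $N$ and its gain tends to $G(\mathcal D)$.
\end{prop}
\begin{IEEEproof}
\emph{Feasibility.} Let $L_+$ be the measure of the positive thresholds with $I_j=1$, and $L_-$ that of the negative thresholds with $I_j=0$. Then $m_j\ge L_+^2+L_-^2\ge(L_+-L_-)^2=t_j^2$. For a unit vector $e$, the Cauchy--Schwarz inequality gives
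\[
(e\cdot y)^2\le\Big(\sum_j\omega_jt_j^2\Big)\Big(\sum_j\omega_j(e\cdot n_j)^2\Big)\le m .
\]
Thus $V\ge0$. Also $m\le4\delta^2$, because $\sum_j\omega_j\le2$.

\emph{Strategyproofness.} By \eqref{eq:dist}, the part of $d_i^2$ that depends on the reports is
\[
\sum_j2\omega_j\int_{-\delta}^{\delta}(t-n_j\cdot x_i)I_j(t)\,dt .
\]
A truthful report maximizes $I_j(t)$ for every $t<n_j\cdot x_i$ and minimizes it for every other $t$.

\emph{Gain.} Fix $j$ and let $\xi(t)=\sum_iu_i(\one\{n_j\cdot x_i>t\}-P(n_j\cdot x>t))$. Consider
\[
\big(\one\{c_j\xi(\eps\tau)>\tau\}-\one\{\tau<0\}\big)\one\{|\eps\tau|\le\delta\}
\qquad\text{and}\qquad
\one\{c_j\xi(0)>\tau\}-\one\{\tau<0\}.
\]
Integrating the first against $d\tau$ and $2\tau\,d\tau$ gives $t_j/\eps$ and $m_j/\eps^2$. Integrating the second gives $c_j\xi(0)$ and $c_j^2\xi(0)^2$. For fixed $\tau$, they differ with probability tending to zero, since $\xi(\eps\tau)-\xi(0)\to0$ in $L^2$ and $\xi(0)$ has a nondegenerate normal limit. By Hoeffding's inequality, each is nonzero with probability at most $2e^{-2\tau^2/c_j^2}$. Minkowski's inequality and dominated convergence now give, with errors tending to zero in $L^2$,
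\[
y/\eps=\sum_iu_ia(x_i)+o(1),\qquad m/\eps^2=\sum_j\omega_jc_j^2\Big(\sum_iu_is_j(x_i)\Big)^2+o(1).
\]
In particular $\E[m^{3/2}+m\mathcal E]=O(\eps^3)$. Substitution in \eqref{eq:e2} and \eqref{eq:e3} yields \eqref{eq:value}.
\end{IEEEproof}

\section{Performance Limit of Strategyproof Deployment Mechanisms}\label{sec:limit}

We now show that no strategyproof mechanism beats $G^*$. Strategyproofness forces $y$ and $m$ to be orthogonal to certain functions of two workers' locations. This allows us to alter the covariance of the sampling noise without altering, in the limit, the averages that determine the gain. We choose an unfavorable covariance by duality and apply the Cram\'er--Rao argument to it.

\subsection{An identity for two workers}

We say that $F(x,x')$ satisfies the \emph{pair equation} if, as a distribution on $A^2$,
\begin{equation}\label{eq:pair}
(x-x')^\T\nabla_x\nabla_{x'}^\T F=0 .
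\end{equation}
Here $\nabla_x\nabla_{x'}^\T F$ is the $2\times2$ matrix of mixed derivatives.

\begin{prop}\label{prop:pair}
Consider a strategyproof mechanism. With all reports except $x_i$ fixed, the distributional Jacobian $\nabla_iy$ is symmetric and positive semidefinite, and
\begin{equation}\label{eq:envelope}
\nabla_im=2(\nabla_iy)\,x_i .
\end{equation}
With all reports except $(x_i,x_j)$ fixed, $m$ and both coordinates of $y$ satisfy the pair equation.
\end{prop}
\begin{IEEEproof}
By \eqref{eq:dist} and strategyproofness, $x_i\cdot y-m/2$ is a supremum of affine functions of $x_i$, and $y$ is a subgradient. Its distributional gradient is therefore $y$. This proves the first assertion and \eqref{eq:envelope}.

Write $(x,x')=(x_i,x_j)$, and let $\partial,\partial'$ denote directional derivatives in these variables. The trilinear form $T(e,e',e'')=\partial_e\partial'_{e'}(y\cdot e'')$ has distributions as coefficients. It is symmetric in $(e,e'')$ and in $(e',e'')$, hence in all three arguments. Applying \eqref{eq:envelope} to each of the two workers gives
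\[
\partial_e\partial'_{e'}m=2T(e,e',x)=2T(e,e',x').
\]
So $T$ vanishes when any one argument is $x-x'$. Putting $x-x'$ in the first argument gives \eqref{eq:pair} for $y$ and for $m$.
\end{IEEEproof}

Let $\mathcal H$ be the space of mean-zero functions in $L^2(P)$, and let
\[
\mathcal H_0=\Big\{\eta/p:\ \eta\in C_c^\infty(A),\ \textstyle\int\eta=0\Big\}.
\]
The elements of $\mathcal H_0$ are bounded. They are dense in $\mathcal H$, since a function orthogonal to all of them is constant. For $\chi,\chi'\in C_c^\infty(A)$ and a vector $e$, put
\[
\kappa(x,x')=\partial'_e\operatorname{div}_x\big[(x-x')\chi(x)\chi'(x')\big].
\]
Let $\mathcal K$ be the linear span of the kernels $(\kappa(x,x')+\kappa(x',x))/(p(x)p(x'))$. Each $\kappa$ is a finite sum of products of derivatives of test functions. Hence each $k\in\mathcal K$ is the kernel of a self-adjoint finite-rank operator on $\mathcal H$ with range in $\mathcal H_0$. Proposition~\ref{prop:pair}, applied to both orders of the two workers, gives
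\begin{equation}\label{eq:orth}
\E\big[F\,k(x_i,x_j)\mid\text{all other locations}\big]=0
\qquad(k\in\mathcal K,\ i\ne j)
\end{equation}
whenever $F$ is $m$ or a coordinate of $y$.

\subsection{Choosing the covariance}

For a line $\ell$, let $H_\ell$ be either half-plane bounded by it. The choice will not matter.

\begin{prop}\label{prop:crofton}
Let $Q\succeq0$ be a trace-class operator on $\mathcal H$ with $\tr(Qk)=0$ for all $k\in\mathcal K$. There is a nonnegative measure $\nu$ on the lines meeting $A$ such that
\[
\langle\phi,Q\phi\rangle=\int\big(\E[\phi\one_{H_\ell}]\big)^2d\nu\quad(\phi\in\mathcal H_0),
\qquad \tr Q=\int P(H_\ell)(1-P(H_\ell))\,d\nu .
\]
\end{prop}
\begin{IEEEproof}
By the spectral theorem, $Q$ has kernel $\Phi(x)\cdot\Phi(x')$ for a square-integrable map $\Phi$ from $A$ to a Hilbert space. Let $d(x,x')=\|\Phi(x)-\Phi(x')\|^2$. For $\eta/p,\eta'/p\in\mathcal H_0$,
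\begin{equation}\label{eq:Qd}
\langle\eta/p,Q(\eta'/p)\rangle=-\tfrac12\iint d(x,x')\eta(x)\eta'(x')\,dx\,dx' .
\end{equation}
Products $\chi(x)\chi'(x')$ span a dense set of test functions, so the hypothesis says that $d$ satisfies the pair equation.

\emph{1) Smoothing.} Fix an open convex set $A'$ with closure in $A$, and identify $\R^2$ with $\mathbb C$. On $A'\times A'$, let $\tilde d$ be the average of $d(z_1x+z_0,z_1x'+z_0)$ against a smooth probability density for $(z_1,z_0)$ supported near $(1,0)$. The pair equation is invariant under these maps, so $\tilde d$ satisfies it. For $x\ne x'$, the change of variables $(z_1,z_0)\mapsto(z_1x+z_0,z_1x'+z_0)$ is invertible and depends smoothly on $(x,x')$. Hence $\tilde d$ is smooth off the diagonal. Moreover $\tilde d(x,x')=\|\tilde\Phi(x)-\tilde\Phi(x')\|^2$, where $\tilde\Phi(x)$ is the function $(z_1,z_0)\mapsto\Phi(z_1x+z_0)$. Translation is continuous in $L^2$, so $\tilde\Phi$ is continuous.

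\emph{2) The length element.} By \eqref{eq:pair}, $\nabla_{x'}\tilde d(x,x')$ does not change as $x$ moves along a ray from $x'$. It thus equals $\Gamma(x',x'-x)$, where $\Gamma(x',v)$ is smooth for $v\ne0$ and homogeneous of degree zero in $v$. Put $F(x',v)=v\cdot\Gamma(x',v)$. Since $\tilde d$ is symmetric, its mixed derivative matrix is also annihilated by $x-x'$ on the right. This says that $\nabla_vF=\Gamma$. Consequently
\begin{equation}\label{eq:finsler}
\tilde d(x,x+v)=\int_0^1F(x+tv,v)\,dt,\qquad
\nabla_x\nabla_{x'}^\T\tilde d=-\nabla_v^2F(x',x'-x).
\end{equation}
The first formula gives
\[
F(x,v-v')=\lim_{t\downarrow0}t^{-1}\|\tilde\Phi(x+tv)-\tilde\Phi(x+tv')\|^2 .
\]
So $F(x,\cdot)$ is even and conditionally negative definite. By Schoenberg's theorem~\cite{Sch}, $e^{-F(x,\cdot)}$ is a characteristic function. Since $F$ is homogeneous of degree one, the corresponding law is symmetric and $1$-stable. The exponent of such a law is a nonnegative mixture of the functions $|n_\theta\cdot v|$~\cite[Ch.~2]{ST}. Therefore $F(x,\cdot)$ is convex.

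\emph{3) The measure.} Let $\varrho(x,\theta)=n_\theta^\T\nabla_v^2F(x,e_\theta)n_\theta\ge0$. Exchanging $x$ and $x'$ in \eqref{eq:finsler} shows that $\nabla_v^2F(x,x'-x)=\nabla_v^2F(x',x'-x)$. Hence $\varrho$ depends only on the line through $x$ with direction $e_\theta$, that is, on $\theta$ and $t=n_\theta\cdot x$. Homogeneity gives $\varrho=(1+\partial_\theta^2)F(x,e_\theta)$. Two integrations by parts then give
\[
F(x,v)=\tfrac12\int_0^\pi|n_\theta\cdot v|\,\varrho(x,\theta)\,d\theta .
\]
With $\tilde\nu=\frac12\varrho\,dt\,d\theta$, formula \eqref{eq:finsler} becomes $\tilde d(x,x')=\int|\one_{H_\ell}(x)-\one_{H_\ell}(x')|\,d\tilde\nu$. Thus, for $\eta\in C_c^\infty(A')$ with integral zero,
\begin{equation}\label{eq:smoothcrofton}
-\tfrac12\iint\tilde d(x,x')\eta(x)\eta(x')\,dx\,dx'=\int\Big(\int_{H_\ell}\eta\Big)^2d\tilde\nu .
\end{equation}

\emph{4) The limit.} Let $A'$ increase to $A$ and let the smoothing shrink to the identity. By \eqref{eq:Qd}, the left side of \eqref{eq:smoothcrofton} tends to $\langle\eta/p,Q(\eta/p)\rangle$. The integrand on the right is continuous and compactly supported in the space of lines meeting $A$. For each such line, some $\eta$ makes it positive there. The measures $\tilde\nu$ are therefore locally bounded, and a vague limit point $\nu$ satisfies the first claim. Summing over an orthonormal basis contained in $\mathcal H_0$ gives the second, by Parseval's identity.
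\end{IEEEproof}

Fix $r_0>0$ such that $A$ contains the disk of radius $r_0$ about the origin. Call a pair $(\Sigma,U)$ \emph{admissible} if $\Sigma$ is a positive definite $2\times2$ matrix, $U$ is smooth and $2\pi$-periodic, and
\begin{equation}\label{eq:adm}
\big(U(\theta)+U(\theta+\pi)\big)^2\,n_\theta^\T\Sigma n_\theta<\sigma_\theta^2\qquad\text{for all }\theta .
\end{equation}
For a probability density $\rho\in C_c^\infty(0,r_0)$, define
\[
f_\rho(re_\theta)=U(\theta)\rho(r),\qquad
\zeta=-\Sigma^{1/2}\nabla f_\rho/p,\qquad
Z_\rho=\zeta_1\otimes\zeta_1+\zeta_2\otimes\zeta_2 .
\]
The coordinates $\zeta_1,\zeta_2$ lie in $\mathcal H_0$, and $Z_\rho$ is an operator on $\mathcal H$.

\begin{prop}\label{prop:cert}
For every admissible pair there are $\rho$, $k\in\mathcal K$ and $\tau>0$ with $I+k\succeq Z_\rho+\tau I$.
\end{prop}
\begin{IEEEproof}
Let $\mathcal O$ be the set of compact self-adjoint operators $T$ such that $I+T\succeq Z_\rho+\tau I$ for some $\rho$ and some $\tau>0$. This set is nonempty and open in the operator norm. It is convex, because $\langle\phi,Z_\rho\phi\rangle$ is convex in $\rho$.

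Suppose that $\mathcal O$ misses $\mathcal K$. The Hahn--Banach theorem gives a nonzero self-adjoint trace-class $Q$ with $\tr(Qk)=0$ on $\mathcal K$ and $\tr(QT)>0$ on $\mathcal O$. Adding a compact positive semidefinite operator preserves $\mathcal O$, so $Q\succeq0$. Take $T=Z_\rho-(1-\tau)\Pi$, let the finite-rank projection $\Pi$ increase to $I$, and let $\tau\downarrow0$. We obtain $\tr Q\le\tr(QZ_\rho)$ for every $\rho$. By Proposition~\ref{prop:crofton} and the divergence theorem,
\[
\tr Q\le\int n_\ell^\T\Sigma n_\ell\Big(\int_\ell f_\rho\Big)^2d\nu,
\]
where $n_\ell$ is a unit normal to $\ell$.

Replace $\rho(r)$ by $\rho(r/t)/t$ and let $t\downarrow0$. The line integrals stay uniformly bounded and vanish on lines farther than $tr_0$ from the origin. On the line through the origin with direction $e_\theta$, they equal $U(\theta)+U(\theta+\pi)$. The lines near the origin have finite $\nu$-measure, by the trace formula. Dominated convergence and \eqref{eq:adm} therefore give, for some $c<1$,
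\[
\tr Q\le c\int_{\{\ell\ni0\}}P(H_\ell)(1-P(H_\ell))\,d\nu\le c\tr Q .
\]
Hence $Q=0$, a contradiction.
\end{IEEEproof}

\subsection{A Cram\'er--Rao inequality for strategyproof mechanisms}

Write $Y=y/\eps$ and $M=m/\eps^2$, so that $|Y|^2\le M$. Call a sequence of strategyproof mechanisms with $N\to\infty$ \emph{concentrated} if $\E M=O(1)$. Outputs are bounded, so $\|M\|_{4/3}\le\|M\|_\infty^{1/4}(\E M)^{3/4}=O(\eps^{-1/2})$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E[(M+|Y|)\,|X|]\to0\qquad\text{whenever }\|X\|_4=O(\eps).
\end{equation}

\begin{prop}\label{prop:info}
Let $(\Sigma,U)$ be admissible and let $\rho$ be given by Proposition~\ref{prop:cert}. Every concentrated sequence satisfies
\[
\limsup_N\ \E\Big[2Y\cdot\Sigma^{1/2}\sum_iu_i\zeta(x_i)-M\Big]\le\tr\Sigma .
\]
\end{prop}
\begin{IEEEproof}
Choose an orthonormal list $\phi=(\phi_1,\dots,\phi_q)^\T$ in $\mathcal H_0$ whose span contains $\zeta_1,\zeta_2$ and the range of $k$. Write $k(x,x')=\phi(x)^\T K\phi(x')$ and $\Sigma^{1/2}\zeta=D\phi$. Proposition~\ref{prop:cert} gives $I+K\succ D^\T\Sigma^{-1}D$, and hence
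\begin{equation}\label{eq:fisher}
D(I+K)^{-1}D^\T\preceq\Sigma .
\end{equation}
Put $\xi_i=u_i\phi(x_i)$ and $W=\sum_i\xi_i$. The law of $W$ tends to the standard normal law on $\R^q$, whose density we denote by $\gamma$. Let $Lg=\tr(K\nabla^2g)$.

\emph{1) A limiting identity.} We claim that, when $F$ is $M$ or a coordinate of $Y$,
\begin{equation}\label{eq:stein}
\E\big[F\cdot(Lg/\gamma)(W)\big]\to0\qquad\text{for every }g\in C_c^\infty(\R^q).
\end{equation}
Let $f=g/\gamma$ and $T_N=\sum_{i\ne j}\xi_i^\T K\xi_j\,f(W-\xi_i-\xi_j)$. By \eqref{eq:orth}, $\E[FT_N]=0$. Expand $f$ to second order at $W$ and put $\hat I=\sum_i\xi_i\xi_i^\T$. This gives
\[
T_N=\big(W^\T KW-\tr(K\hat I)\big)f(W)-2\nabla f(W)^\T\hat IKW+\tr\big(K\hat I\,\nabla^2f(W)\,\hat I\big)+O(\eps).
\]
The error has three sources. The Taylor remainders total $O(N^2\eps^5)$. The terms $i=j$ added to the first- and second-order sums total $O(N\eps^3)$. The remaining second-order terms are $\sum_i(\xi_i^\T\nabla^2f(W)\xi_i)\,\xi_i^\T K(W-\xi_i)$, which is $O(N\eps^3)$ because $f$ has compact support.

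If $\hat I$ is replaced by $I$, the three main terms sum to $(Lg/\gamma)(W)$. Since $\hat I$ is bounded and $\|\hat I-I\|_4=O(\eps)$, the claim follows from \eqref{eq:holder}.

\emph{2) Changing the covariance.} Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$ and $0\le t\le1$, put
\[
\varphi(r)=(2\pi)^{-q/2}e^{-r/2}\chi(r/R)^2,\qquad C_t=I+tK\succ0,\qquad
g_t(z)=\frac{\varphi(z^\T C_t^{-1}z)}{\sqrt{\det C_t}} .
\]
Then
\[
\partial_tg_t=\frac14L\left[\frac1{\sqrt{\det C_t}}\int_{z^\T C_t^{-1}z}^\infty\varphi(r)\,dr\right],
\]
because both sides equal $-(\det C_t)^{-1/2}\big(\tfrac12\tr(KC_t^{-1})\varphi+z^\T C_t^{-1}KC_t^{-1}z\,\varphi'\big)$. Thus $g_1-g_0=Lg$ for some $g\in C_c^\infty(\R^q)$. Define
\[
\Xi_t=\E\left[\frac{-2Y\cdot D\nabla g_t(W)-Mg_t(W)}{\gamma(W)}\right].
\]
Applying \eqref{eq:stein} to $g$ and to its first derivatives shows that $\Xi_1-\Xi_0\to0$ for fixed $R$.

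\emph{3) Comparing the two ends.} We have $g_0\le\gamma$ and $-\nabla g_0/\gamma=z+O(|z|\one\{|z|^2\ge R\})$. Since $\|Y\|_2$ and $\|W\|_4$ are bounded,
\[
\Xi_0\ge\E[2Y\cdot DW-M]-O(R^{-1/2})
\]
uniformly in $N$. On the other hand, use $M\ge|Y|^2$ and complete the square. The central limit theorem gives
\[
\Xi_1\le\E\left[\frac{4|D\nabla\sqrt{g_1}(W)|^2}{\gamma(W)}\right]\longrightarrow4\int|D\nabla\sqrt{g_1}|^2\,dz,
\]
since the function of $W$ is continuous and compactly supported. As $R\to\infty$, the right side tends to $\tr(DC_1^{-1}D^\T)$. By \eqref{eq:fisher}, this is at most $\tr\Sigma$.
\end{IEEEproof}

The \emph{response} of a mechanism is the vector field $a_N(x)=\sum_iu_i(\E[Y\mid x_i=x]-\E Y)$. It has mean zero and satisfies
\begin{equation}\label{eq:response}
\E[a_N\cdot\phi]=\E\Big[Y\cdot\sum_iu_i\phi(x_i)\Big]\qquad(\phi\in\mathcal H^2).
\end{equation}
Hence $\E M\ge\E|a_N|^2$, which is the ordinary Cram\'er--Rao bound. For a finite nonnegative measure $S$ on $[0,\pi)$, define
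\[
a_S=\int n_\theta s_\theta\,dS,\qquad
\Lambda(S)=\max_{\Sigma\succeq0}\Big\{2\int\sigma_\theta\sqrt{n_\theta^\T\Sigma n_\theta}\,dS-\tr\Sigma\Big\}.
\]

\begin{thm}\label{thm:CR}
Under the assumptions of Section~\ref{sec:model}, every concentrated sequence of strategyproof mechanisms has a subsequence along which, for some such $S$,
\[
a_N\to a_S\ \text{ weakly in }L^2(P),\qquad\lim\E M\ge\Lambda(S).
\]
\end{thm}
\begin{IEEEproof}
Pass to a subsequence on which $\E M\to\mu$ and $a_N\to a$ weakly. By Proposition~\ref{prop:pair}, $\nabla a_N$ is symmetric and positive semidefinite, and so is $\nabla a$. By \eqref{eq:envelope}, the distribution $(\nabla a_N)x$ applied to $\chi\in C_c^\infty(A)$ equals
\[
-\tfrac12\,\E\Big[M\,\eps\sum_iu_i(\nabla\chi/p)(x_i)\Big].
\]
This tends to zero by \eqref{eq:holder}. So $a$ is constant along rays from the origin, and we write $a(re_\theta)=a(\theta)$. Away from the origin its Jacobian is $r^{-1}a'(\theta)n_\theta^\T$. Symmetry and positivity force $a'=n_\theta\tilde S$ for a finite nonnegative measure $\tilde S$ on the circle.

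For an admissible pair, \eqref{eq:response} gives
\[
\E\Big[Y\cdot\Sigma^{1/2}\sum_iu_i\zeta(x_i)\Big]\longrightarrow-\int a\cdot\Sigma\nabla f_\rho\,dx
=\int f_\rho\tr(\Sigma\nabla a)=\int U(\theta)\,n_\theta^\T\Sigma n_\theta\,d\tilde S .
\]
The last expression does not depend on $\rho$. Proposition~\ref{prop:info} therefore yields
\begin{equation}\label{eq:master}
2\int U(\theta)\,n_\theta^\T\Sigma n_\theta\,d\tilde S\le\mu+\tr\Sigma
\end{equation}
for every admissible pair.

If $U(\theta+\pi)=-U(\theta)$, every real multiple of $U$ is admissible with $\Sigma=I$. Then \eqref{eq:master} forces $\int U\,d\tilde S=0$. Hence $\tilde S$ is $\pi$-periodic. Let $S$ be its restriction to $[0,\pi)$. The fields $a$ and $a_S$ have the same angular derivative and both have mean zero, so they are equal.

Finally, let smooth positive functions $U$ approach $\sigma_\theta/(2\sqrt{n_\theta^\T\Sigma n_\theta})$ uniformly and strictly from below. Then \eqref{eq:master} gives $\mu\ge2\int\sigma_\theta\sqrt{n_\theta^\T\Sigma n_\theta}\,dS-\tr\Sigma$. This extends to singular $\Sigma$ by continuity.
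\end{IEEEproof}

\subsection{Optimality of directional voting}

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, for every $\alpha\ge2$ and every $\bar V>0$,
\[
\inf_{\mathsf M}\E\,l(\mathsf M(\mathbf x))=\bar l(0,0)-\big(G^*+o(1)\big)\sum_iw_i^2 .
\]
The infimum is over all deterministic strategyproof mechanisms with $0\le V\le\bar V$.
\end{thm}
\begin{IEEEproof}
Proposition~\ref{prop:DV} gives $\liminf_N\sup_{\mathsf M}G_N\ge G^*$. For the converse, take a sequence of mechanisms whose gains tend to $\limsup_N\sup_{\mathsf M}G_N$. We may assume that the gains are nonnegative, since the constant mechanism at the origin has gain zero. Then \eqref{eq:e1} gives $\beta(0)\E m\le2(\E m)^{1/2}\|\hat\psi\|_2$, so the sequence is concentrated. Pass to the subsequence of Theorem~\ref{thm:CR}. By \eqref{eq:e2}, \eqref{eq:holder} and \eqref{eq:response},
\begin{equation}\label{eq:gain}
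G_N=2\E[a_S\cdot\psi]-\eps^{-2}\E\big[\bar l(y,V)-\bar l(0,0)\big]+o(1).
\end{equation}

Let $Y'=Y\one\{m\le\eps\}$. Use the expansion in \eqref{eq:e3} when $m\le\eps$ and the inequality otherwise. The subtracted term in \eqref{eq:gain} is then at least $\bar\beta\,\E M+\E[Y'^\T BY']-o(1)$. Put $X=\sum_iu_ia_S(x_i)$. Since $\Pr(m>\eps)=O(\eps)$ and $\|Y\|_2,\|X\|_4$ are bounded, $\E[|Y-Y'||X|]\to0$. As $B\succeq0$,
\[
\E[Y'^\T BY']\ge\E[2Y'^\T BX-X^\T BX]\longrightarrow\E[a_S^\T Ba_S].
\]
Therefore
\begin{equation}\label{eq:upper}
\lim G_N\le\E[2a_S\cdot\psi-a_S^\T Ba_S]-\bar\beta\Lambda(S).
\end{equation}

It remains to bound the right side by $G^*$. Optimizing the scale of $\Sigma$ shows that $\Lambda(S)$ is the maximum of $(\int\sigma_\theta\sqrt{n_\theta^\T\Sigma n_\theta}\,dS)^2$ over the compact set $\{\Sigma\succeq0:\tr\Sigma=1\}$. Also $\theta\mapsto n_\theta s_\theta$ is continuous into $L^2(P)$. So the right side of \eqref{eq:upper} is weakly continuous in $S$, and it suffices to treat $S$ with finitely many atoms, of masses $S_j>0$ at angles $\theta_j$.

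Let $\Sigma$ attain $\Lambda(S)$. Each $n_j^\T\Sigma n_j$ is positive, since otherwise adding $tI$ would increase the objective for small $t$. Set
\[
\omega_j=\frac{S_j\sigma_j}{\sqrt{n_j^\T\Sigma n_j}},\qquad c_j=\frac{S_j}{\omega_j}.
\]
Optimality against $\Sigma+t\,ee^\T$ for $t\ge0$ gives $\sum_j\omega_jn_jn_j^\T\preceq I$, so these numbers form a design $\mathcal D$. Optimality under scaling gives
\[
\Lambda(S)=\tr\Sigma=\sum_jS_j\sigma_j\sqrt{n_j^\T\Sigma n_j}=\sum_j\omega_jc_j^2\sigma_j^2 .
\]
The right side of \eqref{eq:upper} thus equals $G(\mathcal D)\le G^*$.
\end{IEEEproof}

\section{Explicit Results and Discussions}\label{sec:cases}

\subsection{Free-space path loss and randomized mechanisms}

A randomized mechanism outputs a lottery over $\bar A\times[0,\bar V]$. It is strategyproof in expectation if truthful reporting minimizes $\E d_i^\alpha$ for every profile of the other reports.

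\begin{thm}\label{thm:free}
Under the assumptions of Section~\ref{sec:model} with $\alpha=2$,
\[
G^*=\max\Big\{\sum_{j=1}^3\omega_j\frac{b_j^2}{\sigma_j^2}:\ \theta_j\in[0,\pi),\ \omega_j\ge0,\ \sum_{j=1}^3\omega_jn_jn_j^\T=I\Big\}.
\]
The DV mechanism with a maximizing choice and $c_j=b_j/\sigma_j^2$ attains this gain in the limit. It is also the optimal limiting gain among randomized mechanisms that are strategyproof in expectation, whether or not the height is fixed.
\end{thm}
\begin{IEEEproof}
Here $B=0$ and $\bar\beta=1$, so $G(\mathcal D)=\sum_j\omega_j(2c_jb_j-c_j^2\sigma_j^2)$. The best $c_j$ is $b_j/\sigma_j^2$. Adding the eigendirections of $I-\sum_j\omega_jn_jn_j^\T$ cannot lower the value, so we may assume equality in the constraint. Equality says that the $\omega_j/2$ are probabilities under which $(\cos2\theta,\sin2\theta)$ has mean zero. Hence $(0,0,G^*/2)$ is the highest point on the vertical axis in the convex hull of the compact curve $(\cos2\theta,\sin2\theta,b_\theta^2/\sigma_\theta^2)$. This point lies in a supporting plane, so by Carath\'eodory's theorem it is a mixture of at most three points of the curve.

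For $\alpha=2$, all costs are affine in $(y,m)$. Replacing a lottery by its mean $(y,m)$ thus preserves incentives and expected costs. The resulting $V$ lies in $[0,\bar V+\operatorname{diam}(A)^2]$. Since $G^*$ does not depend on $\bar V$, Theorem~\ref{thm:main} bounds the gain. Conversely, replace the DV output by the two equally likely ground positions $y\pm\sqrt V e_0$ at height $h$. They lie in $A$ for small $\delta$ and have the same mean $(y,m)$.
\end{IEEEproof}

\subsection{Deterministic deployment at a fixed height}

If $P$ is invariant under a quarter turn, the center of the turn is the origin, $\sigma_\theta=1/2$, and $J=\lambda I$ for a scalar $\lambda\ge\bar\beta$. Let $\theta^*$ maximize $b_\theta$, and write $b=b_{\theta^*}$.

\begin{thm}\label{thm:fixed}
In addition to the assumptions of Section~\ref{sec:model}, suppose that either
\begin{enumerate}
\item $\alpha\ge2$ and $P$ is uniform on a square or a disk, or
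\item $\alpha=2$ and $p$ is log-concave and invariant under a quarter turn.
\end{enumerate}
Then the optimal gain among deterministic strategyproof fixed-height mechanisms tends to $8b^2/\lambda$. This limit is attained by the DV mechanism with directions $\theta^*$ and $\theta^*+\pi/2$, weights $\omega_j=1$ and $c_j=4b/\lambda$. That mechanism has fixed height and is a coordinate-wise generalized median.
\end{thm}
\begin{IEEEproof}
Let $p_\theta$ be the density of $n_\theta\cdot x$. We use two facts, verified at the end:
\begin{equation}\label{eq:facts}
\bar l(y,0)-\bar l(0,0)\ge\lambda|y|^2\ \text{ on }\bar A,\qquad 4b_\theta\,p_\theta(t)\le\lambda\ \text{ for all }\theta,t .
\end{equation}

\emph{1) Upper bound.} Pass to a subsequence as in the proof of Theorem~\ref{thm:main}, and let $|S|$ be the mass of $S$. We have $\E[a_S\cdot\psi]=\int b_\theta\,dS\le b|S|$. The choice $\Sigma=(2b/\lambda)^2I$ gives $\Lambda(S)\ge2b|S|/\lambda-8b^2/\lambda^2$. By \eqref{eq:gain} and the first fact, $\lim G_N\le2b|S|-\lambda\Lambda(S)\le8b^2/\lambda$.

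\emph{2) Attainment.} By the second fact, the quota $P(n_j\cdot x>t)+t/c_j$ is nondecreasing in $t$. So $I_j$ is nonincreasing, and $t_j$ is the point of $[-\delta,\delta]$ at which it switches. This is a generalized median of the numbers $n_j\cdot x_i$. Moreover $m_j=t_j^2$, so $V=0$. With $c=4b/\lambda$, formula \eqref{eq:value} gives $4cb-\lambda c^2/2=8b^2/\lambda$.

\emph{3) The first fact.} For $\alpha=2$ it is an identity. Otherwise let $g(x)=(|x|^2+h^2)^{\alpha/2}$ and write $\bar l(y)=\bar l(y,0)$. For the square, scale so that $A=(-1,1)^2$. Then
\[
\partial_1^2\bar l(y)=\frac14\int_{-1}^1\big[\partial_1g(1-y_1,t-y_2)+\partial_1g(1+y_1,t-y_2)\big]\,dt .
\]
For $s\ge0$, the function $\partial_1g(s,t)=\alpha s(s^2+t^2+h^2)^{\alpha/2-1}$ is convex in $s$ and nondecreasing in $|t|$. Hence $\partial_1^2\bar l(y)\ge\partial_1^2\bar l(0)=2\lambda$ on $\bar A$, and likewise for $\partial_2^2$. Since $\bar l$ is even in each coordinate, integrating along the two axes in turn proves the fact.

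For the disk, put $q=\alpha/2$ and $z=|x|^2/(|x|^2+h^2)\in[0,1)$. Differentiation gives
\[
\Delta^2g=16q(q-1)(|x|^2+h^2)^{q-2}\big[2+4(q-2)z+(q-2)(q-3)z^2\big].
\]
The bracket is at least $2$ when $q\ge2$. When $1\le q\le2$, it is nonincreasing on $[0,1]$ and equals $q(q-1)\ge0$ at $z=1$. So $\Delta\bar l$ is radial and subharmonic, which gives $\Delta\bar l\ge\Delta\bar l(0)=4\lambda$. Then $\bar l-\lambda|y|^2$ is also radial and subharmonic, and it is smallest at the origin.

\emph{4) The second fact.} Marginals of log-concave densities are log-concave. In both cases $p_\theta$ is thus even and log-concave, and it is largest at zero. In case 2, the hazard rate of $|n_\theta\cdot x|$ is nondecreasing and starts at $2p_\theta(0)$. Hence $2b_\theta=\E|n_\theta\cdot x|\le1/(2p_\theta(0))$, as required since $\lambda=1$.

In case 1, let $r>0$ satisfy $re_\theta\in\partial A$, so that $p_\theta(0)=2r/|A|$. For $x\in A$, consider the quadrilateral with vertices $0$, $\pm re_\theta$, $x$, $\pm rn_\theta$, where the signs match the quadrant of $x$. It lies in one quarter of $A$ and has area $\frac r2(|e_\theta\cdot x|+|n_\theta\cdot x|)$. Thus $|e_\theta\cdot x|+|n_\theta\cdot x|\le1/p_\theta(0)$. By symmetry,
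\[
4b_\theta=\E\big[\beta(x)(|e_\theta\cdot x|+|n_\theta\cdot x|)\big]\le\bar\beta/p_\theta(0)\le\lambda/p_\theta(0).
\]
This proves \eqref{eq:facts}.
\end{IEEEproof}

A platform with full information never climbs. Under incentive constraints, climbing can lower its cost.

\begin{prop}\label{prop:climb}
If $P$ is uniform on a disk and $\alpha>2$, then $G^*>8b^2/\lambda$.
\end{prop}
\begin{IEEEproof}
Take the directions $0,\pi/3,2\pi/3$, with $\omega_j=2/3$ and a common $c$. For $j\ne j'$ we have $(n_j\cdot n_{j'})\E[s_js_{j'}]=1/24$. Hence $\E|a|^2=\frac49c^2(\frac34+\frac6{24})=\frac49c^2$. Since $B=(\lambda-\bar\beta)I$, the value of the design is $4cb-\frac12\bar\beta c^2-\frac49(\lambda-\bar\beta)c^2$. Its maximum over $c$ is $8b^2/(\bar\beta+\frac89(\lambda-\bar\beta))$, and $\lambda>\bar\beta$ when $\alpha>2$.
\end{IEEEproof}

\subsection{The uniform square}\label{sec:square}

Consider the example of~\cite{Jiao}: uniform workers on a unit square and $\alpha=2$, here with equal rates. We have $\lambda=1$ and $\bar l(0,0)=h^2+1/6$. For $0\le\theta\le\pi/4$, integration gives $b_\theta=(1+2\cos^2\theta)/(24\cos\theta)$. Its maximum is $b=1/8$, at $\theta=0$. Theorems~\ref{thm:free} and~\ref{thm:fixed} both give the gain $1/8$. The least expected cost of a strategyproof mechanism is therefore
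\[
h^2+\frac16-\frac1{8N}+o(1/N),
\]
whether or not it may randomize or climb.

The optimal quota is $1/2+t$, and $\delta=1/2$ is feasible. In the coordinates of $[0,1]^2$, the mechanism takes the median of the reports and the constants $0,1/N,\dots,1$ on each axis. So the one-dimensional rule of~\cite{CPS,JLPV}, applied twice, is asymptotically optimal in the plane. No training procedure that returns a strategyproof mechanism can improve its limiting gain.

\begin{table}[ht]
\caption{Unit square, $\alpha=2$, equal rates}\label{tab:square}
\centering
\begin{tabular}{lcc}
\hline
Mechanism & Limiting gain & Leading excess cost over OPT\\
\hline
Coordinate-wise median & $0$ & $1/(6N)$\\
Best strategyproof mechanism & $1/8$ & $1/(24N)$\\
OPT & $1/6$ & $0$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:square} compares the mechanisms. The first row uses the median's expected cost $h^2+\frac{(N-1)(N+3)}{6N(N+2)}$ for odd $N$, computed in~\cite{Jiao}. In the limit, the ordinary median recovers none of the value of the reports, and the best strategyproof mechanism recovers three quarters of it.

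This example also shows why averaged incentive constraints cannot prove our bound. Center the square and let $y=\frac cN\sum_ix_i/|x_i|$ with $c=\E|x|=(\sqrt2+\ln(1+\sqrt2))/6$. Each worker pulls with a force of the same size, as with the geometric median~\cite{EFGH}. The other workers' pulls have mean zero, so truthful reporting minimizes each worker's cost on average over their locations. The gain is $c^2>0.146>1/8$. Hence dominant-strategy truthfulness is strictly more costly than Bayesian truthfulness, even as $N\to\infty$.

\section{Conclusion}\label{sec:conclusion}

For many i.i.d.\ workers in a bounded convex area, under the density and rate assumptions of Section~\ref{sec:model}, we have determined how much a strategyproof platform can gain from their reported locations. Directional voting is asymptotically optimal among deterministic mechanisms when the BS may climb, and among randomized mechanisms when $\alpha=2$. For uniform workers on a square or a disk, an explicit generalized median is asymptotically optimal among deterministic fixed-height mechanisms for every $\alpha\ge2$.

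For deterministic fixed-height mechanisms outside the cases of Theorem~\ref{thm:fixed}, we have shown only that $G^*$ is an upper bound on the limiting gain. Their exact optimum remains open, as do the optimum at finite $N$ and the case of correlated or differently distributed workers.

\begin{thebibliography}{99}
\bibitem{Jiao} Y. Jiao, P. Wang, D. Niyato, B. Lin, and D. I. Kim, ``Mechanism design for wireless powered spatial crowdsourcing networks,'' arXiv:2003.12228, 2020.
\bibitem{Moulin} H. Moulin, ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, vol.~35, 1980.
\bibitem{BGS} S. Barber\`a, F. Gul, and E. Stacchetti, ``Generalized median voter schemes and committees,'' \emph{J. Econ. Theory}, vol.~61, 1993.
\bibitem{KR} K. H. Kim and F. W. Roush, ``Nonmanipulability in two dimensions,'' \emph{Math. Social Sci.}, vol.~8, 1984.
\bibitem{PSS} H. Peters, H. van der Stel, and T. Storcken, ``Range convexity, continuity, and strategy-proofness of voting schemes,'' \emph{Z. Oper. Res.}, vol.~38, 1993.
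\bibitem{Jia} J. Jia, ``Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality,'' arXiv:2609.19394, 2026.
\bibitem{GH} S. Goel and W. Hann-Caruthers, ``Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions,'' arXiv:2007.00903, 2020.
\bibitem{CLW} H. Chan, J. Lin, and C. Wang, ``Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost,'' arXiv:2606.08621, 2026.
\bibitem{Hastings} J. Hastings, ``Strategic facility location with $p$-norm social costs,'' arXiv:2606.12187, 2026.
\bibitem{Gomes} R. Gomes, S. Klumper, G. Sch\"afer, and J. Schl\"oter, ``Improved lower bounds and output augmentation for facility location mechanisms,'' arXiv:2607.20196, 2026.
\bibitem{NPS} K. T. Nguyen, L. Perotin, and B. Simon, ``Strategic facility location in Euclidean spaces,'' arXiv:2609.05132, 2026.
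\bibitem{GMS17} A. Gershkov, B. Moldovanu, and X. Shi, ``Optimal voting rules,'' \emph{Rev. Econ. Stud.}, vol.~84, 2017.
\bibitem{CPS} I. Caragiannis, A. D. Procaccia, and N. Shah, ``Truthful univariate estimators,'' in \emph{Proc. ICML}, 2016.
\bibitem{JLPV} A. B. Jennings, R. Laraki, C. Puppe, and E. Varloot, ``New characterizations of strategy-proofness under single-peakedness,'' arXiv:2102.11686, 2021.
\bibitem{GMS19} A. Gershkov, B. Moldovanu, and X. Shi, ``Voting on multiple issues: What to put on the ballot?'' \emph{Theor. Econ.}, vol.~14, pp.~555--596, 2019.
\bibitem{BBS} S. Barber\`a, A. Bogomolnaia, and H. van der Stel, ``Strategy-proof probabilistic rules for expected utility maximizers,'' \emph{Math. Social Sci.}, vol.~35, 1998.
\bibitem{Pog} A. V. Pogorelov, \emph{Hilbert's Fourth Problem}. Winston \& Sons, 1979.
\bibitem{Amb} R. V. Ambartzumian, ``A note on pseudo-metrics on the plane,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~37, 1976.
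\bibitem{Asg} L. \'Asgeirsson, ``\"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2.~Ordnung mit konstanten Koeffizienten,'' \emph{Math. Ann.}, vol.~113, 1937.
\bibitem{GM} R. D. Gill and S. Massar, ``State estimation for large ensembles,'' \emph{Phys. Rev. A}, vol.~61, 2000.
\bibitem{Sch} I. J. Schoenberg, ``Metric spaces and positive definite functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~44, 1938.
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem{EFGH} E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, and L.-N. Hoang, ``On the strategyproofness of the geometric median,'' in \emph{Proc. AISTATS}, 2023.
\end{thebibliography}

\end{document}
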